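# Spike time correlations in the stationary state of sparse random networks at arbitrary coupling strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear response theory writes the correlation between two neurons as a sum over paths through the network, assuming that inputs are weak. We prove an exact counterpart for synapses of any fixed strength. We study random networks of noisy integrate-and-fire cells with fixed in-degree, a refractory period and synaptic delays. The network reaches its stationary state *before* the number of cells tends to infinity, so its long feedback loops cannot be ignored.

We show that, given the population activity, the inputs to a typical cell share only a bounded amount of information, however long they are observed. It follows that each cell has an operating point determined by the population activity and its own remote past. Given these operating points, correlations between nearby cells are products of interaction operators along the connecting path. If the network is asynchronous and single-cell autocorrelations decay, the formula holds without conditioning for almost every nearby pair.

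For noisy binary cells updated in parallel we prove more, with no assumption on the network state: all cells share one operating point, which follows the mean-field map. When that map has a globally attracting fixed point, the ordinary scalar path expansion is asymptotically exact.

## Author summary

Theories of sparse networks treat the inputs to a cell as independent, because the network looks locally like a tree. This argument expires once activity has travelled around the network's loops, which takes only a logarithmic number of synaptic delays. Correlations, however, are measured in the steady state. We give an argument that applies there. It rests on the fact that the state of a network can store only a limited amount of information about its own random wiring.

## Introduction

Trousdale, Hu, Shea-Brown and Josić [1], building on [2, 3], approximate the cross-spectra of a network of integrate-and-fire (IF) cells by

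$$
\tilde{\mathbf C}\approx(\mathbf I-\tilde{\mathbf K})^{-1}\,\tilde{\mathbf C}^0\,(\mathbf I-\tilde{\mathbf K}^*)^{-1}. \tag{1}
$$

Here $\tilde{\mathbf K}_{ij}$ is the linear response of cell $i$ to a spike of cell $j$, and $\tilde{\mathbf C}^0$ is diagonal. Expanding the inverses attributes correlations to chains and common inputs. They apply this to random networks with fixed in-degree, and report that accuracy declines as inputs grow stronger. We ask what remains true when synapses are not weak.

Loop corrections to Eq. (1) have been developed for nonlinear point processes [4]. Cavity and diagrammatic arguments give renormalized versions for dense networks, in which each synapse vanishes as $N^{-1/2}$ [5–7].

For sparse networks with synapses of finite size, the usual starting point is that the inputs to a cell are independent [8–11]. The local tree structure justifies this for times short compared with $\log N$ [12], and supports exact theories on finite time intervals [13, 14]. The rigorous long-time results known to us need weak coupling or special structure, such as the monotone dynamics in [15]. Local structure alone cannot suffice. Two disconnected networks oscillating out of phase look locally like one random network, yet the inputs to a cell are then far from independent samples of the whole population.

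We treat the stationary state with no restriction on the signs or sizes of the weights.

- **Theorem 1** covers every stationary state of the IF network. It gives an exact path formula conditional on predictable operating points.
- **Theorem 2** removes the conditioning when activity is asynchronous and irregular, in a sense defined below.
- **Theorem 3** determines the operating points for binary cells. It shows that the annealed approximation [8, 16] is exact in the stationary state at every positive noise level.

Counting configurations on a random graph to obtain entropy inequalities is an idea of Bowen [17] and of Backhausz and Szegedy [18]. We apply it to whole trajectories and obtain a bound independent of their duration. Our treatment of the remote past follows Rokhlin and Sinai [19].

## Network model and exact response theory

### Network model

The $N$ cells form two populations $V_E$ and $V_I$, with $|V_a|/N\to\pi_a>0$. Each cell has $d$ input slots. Slot $k$ has a type $a_k\in\{E,I\}$, and the cell $p_k(i)$ that fills slot $k$ of cell $i$ is uniform on $V_{a_k}$. These choices are independent and define the graph $G$. As in [1],

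$$
\tau_m\dot v_i=-v_i+\psi(v_i)+E_0+\sqrt{\sigma^2\tau_m}\,\xi_i(t)+f_i(t),
\qquad f_i=\sum_{k=1}^d J_k*y_{p_k(i)}. \tag{2}
$$

The $\xi_i$ are independent white noises, $\sigma>0$, and $y_i$ is the spike train of cell $i$. At a finite threshold $v_{\rm th}$ the cell spikes, and is then held at $v_{\rm r}<v_{\rm th}$ for a time $\tau_{\rm ref}>0$. The function $\psi$ is bounded and Lipschitz below threshold, which includes the leaky and exponential models. Each $J_k$ is an $\alpha$-function with a positive delay and an arbitrary real weight.

All parameters, including $d$, are fixed as $N\to\infty$. For each graph the network is in a stationary regime, whose uniqueness we do not use. Spike trains belong to the space $\mathcal Y$ of trains on $\mathbb R$ with gaps of at least $\tau_{\rm ref}$, which is compact in the vague topology. We write $\theta_t$ for the time shift. The expectation $\mathbf E$ includes the graph.

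### Measures of spike time correlation

For random trains $Y_i,Y_j$ with laws $\ell_i,\ell_j$, define the covariance measure

$$
\mathcal C_{ij}=\operatorname{Law}(Y_i,Y_j)-\ell_i\otimes\ell_j .
$$

It gives $\operatorname{cov}(g(Y_i),g'(Y_j))$ for all bounded functionals $g,g'$. Smoothed spike counts, $g(y)=\int\varphi(t)y(t)\,dt$, recover the cross-correlation function.

### Response of individual cells

**Lemma 1.** There is a weakly continuous, shift-covariant probability kernel $Q(\cdot\mid y_1,\dots,y_d)$ on $\mathcal Y$ with the following property. Start a cell at time $-S$ at voltage $v$, refractory or not, and drive it with fixed trains $y_1,\dots,y_d$. For $S>T$, the law of its output on $[-T,T]$ is within $C(1+v^2)e^{-c(S-T)}$ of $Q$ in total variation.

Moreover, in a stationary network, the second moment of $v_i$ and the mean wait for the next two spikes of cell $i$ are bounded uniformly in $N$, $G$ and $i$.

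Independent inputs with laws $\ell_1,\dots,\ell_d$ produce the output law

$$
\Phi(\ell_1,\dots,\ell_d)=\int Q(\cdot\mid y_1,\dots,y_d)\,\ell_1(dy_1)\cdots\ell_d(dy_d).
$$

Although the cell is nonlinear, $\Phi$ is exactly linear in each input *law*. If cell $j$ fills slot $k$ of cell $i$, define the *interaction operator* on signed measures $\eta$ by

$$
\mathcal K_{ij}\eta=\Phi(\ell_1,\dots,\ell_{k-1},\eta,\ell_{k+1},\dots,\ell_d). \tag{3}
$$

We write $\mathcal A\,\mathcal C\,\mathcal B^*$ for $(\mathcal A\otimes\mathcal B)\mathcal C$.

### Response in motifs

A *motif* $M$ is a finite directed graph that is a tree when directions are ignored. Every vertex $u$ has a type $a(u)$. A vertex is either *internal*, with one input of the correct type in each slot, or a *source*, with no inputs. The set of sources is $\partial M$. A *star* is a motif with one internal vertex. Any path of synapses becomes a motif once we add the remaining inputs of its postsynaptic cells.

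Under a *feed-forward law*, the sources are independent and the internal cells are generated in order from their inputs by $Q$.

**Proposition 1.** Consider a feed-forward law. If the path between $i$ and $j$ has the form $i\leftarrow i_1\leftarrow\cdots\leftarrow o\to\cdots\to j_1\to j$, where either branch may be empty, then

$$
\mathcal C_{ij}=(\mathcal K_{ii_1}\cdots\mathcal K_{i_no})\;\mathcal C_{oo}\;(\mathcal K_{jj_1}\cdots\mathcal K_{j_mo})^*. \tag{4}
$$

Otherwise $\mathcal C_{ij}=0$. For internal $i,j$,

$$
\big[(I-\mathcal K)\,\mathcal C\,(I-\mathcal K)^*\big]_{ij}=\delta_{ij}\,\mathcal C_i^0,
\qquad
\mathcal C^0_i=\mathcal C_{ii}-\sum_u\mathcal K_{iu}\mathcal C_{uu}\mathcal K_{iu}^*, \tag{5}
$$

and $\mathcal C_i^0$ is positive semidefinite.

Equation (5) is Eq. (1) with operators in place of transfer functions. It is an elementary use of Hoeffding's projection [20]. The substance of this paper is that feed-forward laws describe the stationary *recurrent* network.

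## Results

### Statistics of arbitrary stationary states

A *copy* of $M$ is an embedding $\iota$ of $M$ in $G$ that preserves types and slots. Let $\nu_N^M$ be the empirical distribution of $(y_{\iota(u)})_{u\in M}$ over all copies. For the one-cell motifs this gives the distributions $\mu_N=(\mu_N^E,\mu_N^I)$ of spike trains across the two populations.

By compactness, every subsequence has a further subsequence along which the family $(\nu^M_N)_M$ converges in law. We call any such limit $(\nu^M)_M$ a *limit state*, and call $\mu$ the *population activity*. It may be random. In an oscillating network, for example, it carries the phase.

Let $Y=(Y_u)_{u\in M}$ be drawn from $\nu^M$, so that $Y$ describes a uniformly chosen copy. The pair $(\mu,Y)$ is stationary. Write $\nu^M_\partial$ for the marginal on the sources, and put

$$
\mu^\partial=\bigotimes_{u\in\partial M}\mu^{a(u)} .
$$

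This is the law the sources would have if they were picked independently from their populations. Relative entropy is denoted by $\mathrm{KL}$.

**Theorem 1.** For any synaptic weights, every limit state of the network (2) has the following properties.

**(a)** For every motif, $\nu^M_\partial\ll\mu^\partial$ almost surely. For a star,

$$
\mathbf E\,\mathrm{KL}\big(\nu^M_\partial\,\big\|\,\mu^\partial\big)<\infty, \tag{6}
$$

where both measures describe spike trains on the whole time axis.

**(b)** There are maps $\Lambda_E,\Lambda_I$ that assign to $(\mu,y)$ a law on $\mathcal Y$. Call $\ell_u=\Lambda_{a(u)}(\mu,Y_u)$ the *operating point* of $u$. For every $S$, it is almost surely determined by $\mu$ and the spikes of $u$ before time $-S$. For every motif, conditionally on $\mu$ and the operating points, $Y$ has a feed-forward law with marginals $\ell_u$.

In particular, the operating points satisfy

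$$
\ell_u=\Phi(\ell_{p_1(u)},\dots,\ell_{p_d(u)}),
$$

which is the exact counterpart of the self-consistent rate equation in [1]. Covariances pooled over copies decompose as

$$
\operatorname{cov}\big(g(Y_i),g'(Y_j)\big)=\operatorname{cov}\big(\ell_i(g),\ell_j(g')\big)+\mathbf E\,\mathcal C_{ij}(g\otimes g'), \tag{7}
$$

with $\mathcal C_{ij}$ given by Proposition 1. Thus any correlation that the path formula misses is carried by activity that can be predicted arbitrarily far ahead, from the population activity and each cell's own past.

### Statistics of asynchronous irregular states

In the next two conditions, variances and covariances are taken at fixed $G$, and $g$ ranges over continuous functions on $\mathcal Y$.

**(A) Asynchrony.** For both populations, $\mathbf E\operatorname{var}\big(|V_a|^{-1}\sum_{i\in V_a}g(y_i)\big)\to0$.

**(I) Irregularity.**

$$
\lim_{T\to\infty}\limsup_{N\to\infty}\ \mathbf E\,\frac1N\sum_i\frac1T\int_0^T\big|\operatorname{cov}\big(g(\theta_ty_i),g(y_i)\big)\big|\,dt=0 .
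$$

Neither condition refers to connected pairs. Cells may have different rates, and no rate of decay is required.

Let $m_i$ be the stationary law of $y_i$ given $G$, and let $P_\iota$ be the joint law of the trains in a copy $\iota$. Let $P^{\rm ff}_\iota$ be the feed-forward law whose sources have the laws $m_{\iota(u)}$.

**Theorem 2.** Assume (A) and (I). For every motif $M$ and every continuous $g$ on $\mathcal Y^M$,

$$
\mathbf E\,\frac1N\sum_{\iota}\big|P_\iota(g)-P_\iota^{\rm ff}(g)\big|\longrightarrow0 .
$$

Hence Proposition 1 gives the covariance, up to a vanishing error, for all but a vanishing fraction of the individual pairs joined by a path of any fixed shape. In particular, two inputs to the same cell are asymptotically independent.

### Networks of binary cells

On the same graph, let $y_i(t)\in\{0,1\}$ for $t\in\mathbb Z$. Cells update independently and in parallel, with

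$$
\Pr\big(y_i(t+1)=1\mid y(t)\big)=F\big(y_{p_1(i)}(t),\dots,y_{p_d(i)}(t)\big),\qquad 0<F<1 .
$$

The function $F$ is otherwise arbitrary. Extend it multilinearly to $[0,1]^d$, and put

$$
\phi(r)=F(r,\dots,r),\qquad \vartheta=1-4\min_{\{0,1\}^d}F(1-F)<1,\qquad \bar y(t)=\frac1N\sum_iy_i(t).
$$

**Theorem 3.** The stationary binary network has the following properties.

**(a)** $\mathbf E\,|\bar y(1)-\phi(\bar y(0))|\to0$, and for every $S\ge1$,

$$
\limsup_{N\to\infty}\ \mathbf E\,\frac1N\sum_i\Big(\mathbf E[y_i(0)\mid G,y(-S)]-\bar y(0)\Big)^2\le\frac{\vartheta^S}4 . \tag{8}
$$

**(b)** Suppose all orbits of $\phi$ converge to one fixed point $r$. Put $\kappa_k=\partial_kF(r,\dots,r)$ and

$$
\mathbf K_{ij}=\sum_k\kappa_k\mathbf 1\{p_k(i)=j\},\qquad c_0=r(1-r)\Big(1-\sum_k\kappa_k^2\Big).
$$

Let $\mathbf C_{ij}(\tau)=\operatorname{cov}(y_i(\tau),y_j(0))$ at fixed $G$. For all integers $\tau\ge0$ and $L\ge1$,

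$$
\limsup_{N\to\infty}\ \mathbf E\,\frac1N\sum_i\max_j\Big|\mathbf C_{ij}(\tau)-c_0\sum_{n<L}\big[\mathbf K^{n+\tau}(\mathbf K^T)^n\big]_{ij}\Big|\le\frac{\vartheta^L}4 . \tag{9}
$$

Part (a) holds whether $\phi$ is multistable, periodic or chaotic. The series in part (b) is the time-domain expansion of Eq. (1).

As an example, take a logistic function of the summed input, with equally many weights $w$ and $-w$. This is a binary analogue of the precise balance studied in [1]. Symmetry gives $\phi\equiv1/2$, so Eq. (9) holds for every $w$.

## Discussion

The path structure of Eq. (1) survives strong coupling in sparse random networks. For IF cells, what propagates along a path is a perturbation of the law of the whole spike train. For binary cells such a perturbation is one number per time step, which is why the scalar formula is exact.

The mechanism is the bound (6). On a random graph, an atypical joint distribution of inputs is exponentially unlikely in $N$ times its relative entropy. The state of the network can offset only a constant times $N$ of this cost. A dependence among inputs that was continually renewed would have a cost growing with time, so only dependence through predictable activity remains possible.

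For IF cells the theory is incomplete in two respects. We have not proved that all cells share one operating point, and we have not determined which parameters give (A) and (I). The proof of Theorem 3 resamples the states of all cells independently. It does not extend directly, because the voltage of an IF cell is correlated with the simultaneous states of its inputs.

We also give no rate of convergence in $N$. Our results therefore do not resolve the population-averaged correlations of order $1/N$ computed in [1], and they do not cover in-degrees that grow with $N$.

## Methods

Constants may depend on the model parameters and the motif. They do not depend on $N$ or on the observation window unless stated. We write $\mathcal F_t$ for the $\sigma$-field generated by the graph and the history up to time $t$. We use the entropy inequality

$$
\mathbf E_P\,\Xi\le \mathrm{KL}(P\|\hat P)+\log \mathbf E_{\hat P}\,e^{\Xi}. \tag{10}
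$$

### Counting copies

A connected pattern with $n$ cells and $e$ synapses occurs $O(N^{n-e})$ times in expectation. For fixed motifs and a fixed radius $R$, with distances ignoring direction, this gives:

- **(G1)** The expected number of copies whose $R$-neighborhood contains a cycle is $O(1)$.
- **(G2)** The expected number of pairs of copies within distance $R$ is $O(N)$.

Disjoint placements of a motif are independent. By (G2) and Chebyshev's inequality, the number of copies divided by $N$ therefore converges in probability to a positive constant. By (G2) and the Cauchy–Schwarz inequality:

- **(G3)** A random set of cells of expected size $\varepsilon N$ meets at most $C\sqrt\varepsilon N$ copies in expectation.

The same bound holds for weights in $[0,1]$ in place of sets. Passing to the limit, the law of $(\mu,Y_u)$ is absolutely continuous with respect to the corresponding law for the one-cell motif of type $a(u)$.

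### Proof of Lemma 1

Put $x=(v_{\rm th}-v)/\sigma$. Outside refractory periods,

$$
dx=-\tau_m^{-1}(x+b)\,dt+\tau_m^{-1/2}dB,\qquad b=(E_0-v_{\rm th}+\psi(v)+f)/\sigma .
$$

Since inputs have gaps of at least $\tau_{\rm ref}$, we have $|b|\le C$. Call the cell with $b=0$ the *free cell*. A time change of Brownian motion gives its first passage density from $x$:

$$
\frac{x\,e^{2t/\tau_m}}{\tau_m\sqrt{2\pi s^3}}\,e^{-x^2/2s},\qquad s=\tfrac12\big(e^{2t/\tau_m}-1\big).
$$

For each $x>0$ this is positive, continuous and bounded in $t>0$.

Resets occur at most once per $\tau_{\rm ref}$. Itô's formula therefore gives, for any adapted bounded $b$,

$$
\mathbf E[x(t)^2\mid\mathcal F_0]\le e^{-t/\tau_m}x(0)^2+C. \tag{11}
$$

Fix $R$ and let $t_0=2\tau_{\rm ref}+3$. From any state with $x\le R$, the free cell spikes before time $\tau_{\rm ref}+1$ with probability bounded below. Its second spike time thus has density bounded below on $[t_0-\min(1,\tau_{\rm ref}),t_0]$. A spike in this interval determines the state at $t_0$. Hence all these laws at $t_0$ dominate one measure of mass $c_R>0$.

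The Girsanov density of a driven cell relative to the free cell has a bounded inverse moment on $[0,t_0]$. By Jensen's inequality, so does the density of the state at $t_0$. That density is therefore below $\delta$ with free probability at most $C\delta$. Two driven laws started in $\{x\le R\}$ thus overlap by at least $\delta(c_R-2C\delta)$, which is positive for small $\delta$.

This overlap and Eq. (11) give exponential contraction in weighted total variation by Harris' theorem. Its proof in [21] contracts one step at a time, so it applies to time-dependent inputs. Letting $S\to\infty$ defines $Q$ and proves the stated bound.

Two inputs $f,f'$ give laws on $[-S,T]$ within $C\|f-f'\|_{L^2[-S,T]}$ of each other, by Girsanov's theorem and Pinsker's inequality. The input depends continuously on the presynaptic trains, so $Q$ is continuous.

Finally, Eq. (11) bounds the stationary second moment and the mean return time to $\{x\le R\}$ for large $R$. From that set a spike occurs within time $t_0$ with probability bounded below, again by Girsanov's theorem. This bounds the mean waiting time. ∎

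### Proof of Proposition 1

Cells with no common ancestor are independent, where a cell counts as its own ancestor. On a tree, a common ancestor exists exactly when the connecting path has the stated form.

Let $i$ be internal, and let $j\ne i$ not be a descendant of $i$. At most one input $u$ of $i$ shares an ancestor with $j$. The other inputs are independent of each other and of $(Y_u,Y_j)$. Integrating them out gives

$$
\mathcal C_{ij}=\sum_u\mathcal K_{iu}\mathcal C_{uj}.
$$

Iterating this identity and its transpose gives Eq. (4).

For internal $i\neq j$, assume by symmetry that $j$ is not a descendant of $i$. The identity then applies to $j$ and to each input of $j$, so the off-diagonal entry in Eq. (5) vanishes. Applied to the inputs of $i$, it gives the diagonal entry. This entry is the covariance form of $g(Y_i)-\sum_u\mathbf E[g(Y_i)\mid Y_u]$, summed over the inputs $u$ of $i$, so it is positive semidefinite. ∎

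### Removing the past at bounded cost

Fix integers $S>T\ge1$ and $q$ with $4^q\ge S+T$. Let $s_i$ be the time of the second spike of cell $i$ after $-S$. The *message* $z_i$ lists the numbers of spikes of cell $i$ during $[s_i,T)$ in consecutive bins of width $2^{-q}$ covering $[-S,T)$. Messages lie in a finite set. Let $P_G$ be their joint law given $G$.

**Lemma 2.** There is a kernel $\hat Q$, independent of $G$, such that

$$
\hat P_G(z)=\prod_i\hat Q\big(z_i\mid z_{p_1(i)},\dots,z_{p_d(i)}\big) \tag{12}
$$

is a probability distribution and $\mathrm{KL}(P_G\|\hat P_G)\le C_0N$. The constant $C_0$ is independent of $G,N,S,T,q$.

*Proof.* Define a reference cell as follows. It is silent until a time $s$, where $s+S$ is exponential with mean one. It spikes at $s$ and then follows Eq. (2). Its input $\hat f$ is computed from the presynaptic messages, with each spike placed at the right end of its bin. Let $\hat Q$ be the law of its message given fixed input messages.

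In a network of reference cells, the output in a bin depends only on inputs from earlier bins. The network therefore produces $z$ exactly when each cell, driven by the messages prescribed by $z$, produces $z_i$. These events involve independent noises, which proves Eq. (12).

Now condition the original network on $\mathcal F_{-S}$. Change the drift of cell $i$ to that of the free cell before $s_i$, and replace $f_i$ by $\hat f_i$ afterwards. The difference $f_i-\hat f_i$ has three sources:

- spikes before $-S$, whose effect decays exponentially;
- one omitted spike in each slot;
- rounding, which changes the input by at most $C2^{-q}$.

Hence $\int_{-S}^T|f_i-\hat f_i|^2dt\le C+C(S+T)4^{-q}\le C$. By Girsanov's theorem and Lemma 1, the change of drift has mean relative entropy at most $C\sum_i(1+\mathbf E[s_i+S\mid G])\le CN$.

In the changed network the $s_i$ are conditionally independent. Each contains a full interspike interval of the free cell as an independent summand, so its density is at most $C$. The messages depend on $\mathcal F_{-S}$ only through $G$ and the $s_i$. Thus the joint law of $(s_i\wedge T,z_i)_i$ has density at most $\prod_iCe^{s_i\wedge T+S}$ relative to the reference network.

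Under the original law, the logarithm of this bound has mean at most $CN$, by Lemma 1. Add the two costs, and average over the past using convexity of relative entropy. ∎

### Averaging over the graph

Let $\hat{\mathbf E}$ denote expectation over $G$ and $z\sim\hat P_G$. Let $\hat\mu$ and $\hat\nu_\partial$ be the empirical laws of messages over the populations and over the sources of copies of $M$. Assume $M$ has an internal vertex, since otherwise Theorem 1(a) is trivial. Call a set $\mathcal A$ of copies *separated* if no cell is internal in two of them. The empty set is separated. Since $M$ is a tree,

$$
n_M=\prod_{u\in M}|V_{a(u)}|\Big/\prod_{u\text{ internal}}\ \prod_k|V_{a_k}|=O(N).
$$

**Lemma 3.** For each possible value $m$ of $\hat\mu$ and each function $w\ge0$ of the source messages,

$$
\hat{\mathbf E}\Big[\mathbf 1\{\hat\mu=m\}\sum_{\mathcal A\text{ separated}}\ \prod_{\iota\in\mathcal A}w\big(z_{\iota(\partial M)}\big)\Big]\le\exp\big(n_M\,m^\partial(w)\big).
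$$

*Proof.* Consider ordered lists of $n$ copies. Fix the disjoint images of their internal vertices, and fix $z$ with $\hat\mu=m$. Average Eq. (12) over the graph.

A cell outside these images contributes $\bar Q(z_i)$, where $\bar Q$ is $\hat Q$ averaged over independent inputs with laws $m^{a_k}$. The inputs of the remaining cells are prescribed once the images of the sources are chosen. Each prescribed slot $k$ has probability $1/|V_{a_k}|$.

Sum over all images of the sources, dropping injectivity. Because $\hat\mu=m$, each copy contributes $\prod_{u\in\partial M}|V_{a(u)}|$ times

$$
\int w(\zeta)\prod_{u\text{ internal}}\hat Q\big(z_{\iota(u)}\mid\text{inputs of }u\big)\;m^\partial(d\zeta),
$$

where source inputs take their values from $\zeta$ and internal inputs from $z$.

Now drop the constraint $\hat\mu=m$ and sum over $z$. The factors $\bar Q$ sum to one. So do the factors $\hat Q$, when summed from downstream to upstream. Each integral becomes $m^\partial(w)$. Counting the internal images and dividing by $n!$ gives the bound $(n_Mm^\partial(w))^n/n!$. Sum over $n$. ∎

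### Proof of Theorem 1(a)

Take $w=d\hat\nu_\partial/d\hat\mu^\partial$, and let

$$
\Xi=\max_{\mathcal A\text{ separated}}\sum_{\iota\in\mathcal A}\log w(z_{\iota(\partial M)})\ \ge0 .
$$

For fixed $S,T,q$, the pair $(\hat\mu,\hat\nu_\partial)$ takes polynomially many values in $N$. Applying Lemma 3 to each value gives $\log\hat{\mathbf E}e^\Xi\le n_M+o(N)$. By Eq. (10) and Lemma 2, the original network satisfies

$$
\limsup_N N^{-1}\,\mathbf E\,\Xi\le C, \tag{13}
$$

with $C$ independent of $S,T,q$.

For a star, the set of all copies is separated. Equation (13) then gives

$$
\limsup_N\mathbf E\,\mathrm{KL}(\hat\nu_\partial\|\hat\mu^\partial)\le C. \tag{14}
$$

For a general motif and $L>1$, let $n_L$ count the copies with $w>L$. Let $n_*$ count ordered pairs of copies that share a cell, including identical pairs. By Turán's theorem, at least $n_L^2/n_*$ of these $n_L$ copies are mutually disjoint. Hence $n_L^2\log L\le n_*\Xi$. Equation (13), (G2) and the Cauchy–Schwarz inequality give

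$$
\limsup_N\mathbf E\,\big\|(\hat\nu_\partial-L\hat\mu^\partial)_+\big\|\le C/\sqrt{\log L}, \tag{15}
$$

where the norm is total mass.

Both bounds persist when we restrict to $[-T,T)$ and to bins of a fixed coarser width $2^{-q_0}$. There the message of cell $i$ agrees with its true binned train unless $s_i\ge-T$. This has probability at most $C/(S-T)$. By (G3), the empirical laws of messages and of true trains approach each other as $S\to\infty$, uniformly in $N$.

Let $N\to\infty$ and then $S\to\infty$. By lower semicontinuity, Eqs. (14) and (15) hold for $\nu^M_\partial$ and $\mu^\partial$ restricted to any finite window and resolution. As $T,q_0\to\infty$, both quantities increase to their values for whole trains. This proves Eq. (6). It also shows that the singular part of $\nu^M_\partial$ has mean mass at most $C/\sqrt{\log L}$ for every $L$, so it vanishes. ∎

### The law of internal cells

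Fix an internal vertex $u$, and let $U$ be the vertices other than $u$ and its descendants. Let $g$ be a continuous function of a train on $[-T,T]$. Let $\Psi$ be a continuous function of the trains of $U$ up to some finite time, and of all trains of $M$ before $-S$. Assume $|g|,|\Psi|\le1$.

Delays are positive, so influence crosses boundedly many synapses in bounded time. Suppose a large enough neighborhood of a copy is a tree. Given $\mathcal F_{-S}$, the trains of $U$ over the times considered are then independent of the noise of $u$. Lemma 1 gives

$$
\Big|\mathbf E\big[\Psi\cdot\big(g(y_u)-Qg(y_{p_1(u)},\dots,y_{p_d(u)})\big)\,\big|\,\mathcal F_{-S}\big]\Big|\le C\big(1+v_u(-S)^2\big)e^{-c(S-T)}. \tag{16}
$$

Likewise, distant cells are conditionally independent over a bounded window. By (G2), population averages over that window differ from their conditional means by $o(1)$ in probability. We may therefore let $\Psi$ also depend continuously on finitely many such averages.

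Passing to the limit with (G1), we obtain

$$
\mathbf E\,\Big|\mathbf E\big[g(Y_u)\,\big|\,\mu,\ Y_U,\ Y|_{(-\infty,-S)}\big]-Qg\big(Y_{p_1(u)},\dots,Y_{p_d(u)}\big)\Big|\le Ce^{-c(S-T)}. \tag{17}
$$

### Proof of Theorem 1(b)

For a finite-valued process $X=(X_n)_{n\in\mathbb Z}$ that is jointly stationary with $\mu$, put

$$
\mathcal T(X)=\bigcap_n\sigma(\mu,X_{\le-n}).
$$

We need two classical facts, and include their proofs.

**Lemma 4.**

(i) Let $W$ be another such process, with $X_n$ a fixed function of $W_n$. The entropy rate of $X$ given $\mathcal T(W)$ equals its entropy rate given $\mu$. Moreover, $\operatorname{Law}(X\mid\mathcal T(W))=\operatorname{Law}(X\mid\mathcal T(X))$.

(ii) If $P\ll P_0$ are stationary laws of $(\mu,X)$, their conditional laws given $\mathcal T(X)$ agree $P$-almost surely.

*Proof.* (i) Write $h$ for entropy rate and $I$ for mutual information. Then

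$$
I(X_{[1,n]};\mathcal T(W)\mid\mu)\le I(W_{[1,n]};W_{\le0}\mid\mu)=H(W_{[1,n]}\mid\mu)-n\,h(W\mid\mu)=o(n).
$$

This proves the first claim. Since $\mathcal T(W)$ is shift invariant, it follows that

$$
H\big(X_{[-k,n]}\mid X_{<-k},\mathcal T(W)\big)=H\big(X_{[-k,n]}\mid X_{<-k},\mu\big).
$$

So $X$ is independent of $\mathcal T(W)$ given $(\mu,X_{<-k})$. For bounded $\mathcal T(W)$-measurable $Z$, we thus have $\mathbf E[Z\mid\mu,X]=\mathbf E[Z\mid\mu,X_{<-k}]$. Letting $k\to\infty$ shows that $X$ is independent of $\mathcal T(W)$ given $\mathcal T(X)$.

(ii) The density $dP/dP_0$ is shift invariant. Approximate it in $L^1$ by a function of $\mu$ and a finite block of $X$, and shift that block into the past. This shows that the density is $\mathcal T(X)$-measurable, so it does not change the conditional law. ∎

Let $X^q_u(n)$ list the spike counts of $Y_u$ in the bins of width $2^{-q}$ within $[n,n+1)$. Set $\Pi=\bigvee_q\mathcal T(X^q_M)$. For any set $B$ of vertices, Lemma 4(i) and martingale convergence give

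$$
\operatorname{Law}(X_B^q\mid\Pi)=\operatorname{Law}\big(X_B^q\mid\mathcal T(X^q_B)\big). \tag{18}
$$

*Marginals.* Define $\Lambda_a(\mu,Y)=\operatorname{Law}(Y\mid\Pi)$ in the one-cell motif of type $a$. By construction it is determined by $\mu$ and the remote past of $Y$. For a vertex $u$ of any motif, Eq. (18), Lemma 4(ii) and the absolute continuity noted after (G3) give $\operatorname{Law}(Y_u\mid\Pi)=\ell_u$.

*Sources.* Suppose first that the sources are drawn from $\mu^\partial$. They are then independent given $\mu$ and their binned pasts before $-n$. By reverse martingale convergence, they are independent given the tail. By Theorem 1(a) and Lemma 4(ii), the same holds for their actual law. Equation (18) shows that they are independent given $\Pi$.

*Internal cells.* The $\sigma$-field $\Pi\vee\sigma(Y_U)$ is contained in the conditioning of Eq. (17) for every $S$. Given it, $Y_u$ therefore has law $Q(\cdot\mid Y_{p_1(u)},\dots,Y_{p_d(u)})$.

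Thus the law of $Y$ given $\Pi$ is feed-forward with marginals $\ell_u$. This law is a function of the operating points, so it is also the law given $\mu$ and those points. ∎

### Proof of Theorem 2

Choose a copy $\iota$ uniformly. Pass to a subsequence along which the following converge jointly: the family $(\nu_N^M)_M$, the trains of the copy, their law $P_\iota$, and the empirical distributions of the $m_i$ over each $V_a$. Call the last two limits $P$ and $\rho^a$. Given $P$, the trains $Y$ have law $P$. By (A),

$$
\mu^a=\int m\,\rho^a(dm).
$$

For any stationary law, the Cesàro mean of a squared autocovariance converges. By (I), for $\rho^a$-almost every $m$ this limit is zero for all $g$ in a countable dense set. Hence $m$ is weakly mixing. By (G3), so are the one-cell marginals $P_u$ of $P$.

Products of weakly mixing laws are ergodic. By the ergodic theorem, for $\mu^\partial$-almost every tuple of trains the time averages converge weakly to a product measure. By Theorem 1(a), the same is almost surely true of $Y_{\partial M}$.

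The factors of this product must be the $P_u$, since those are ergodic. Taking expectations under the stationary law $P$ shows that its source marginal is $\bigotimes_uP_u$.

Equation (16), averaged at fixed $G$, applies to each copy separately. It shows that the internal cells follow $Q$ under $P$. Thus $P$ is feed-forward. Since $Q$ is continuous, feed-forward laws depend continuously on their source laws. Hence $P_\iota(g)-P_\iota^{\rm ff}(g)\to0$ in probability. Every subsequence has a further subsequence with this property, and the difference is bounded. ∎

### Proof of Theorem 3

Theorem 1 holds for binary cells by the same proof. No binning is needed, and $Q$ is given directly by $F$. In Lemma 2, use the same dynamics started from independent fair bits, which costs at most $N\log2$.

Fix a limit state and put $\alpha_u(t)=\Pr(Y_u(t)=1\mid\Pi)$. This is a function of $(\mu,Y_u)$, and

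$$
\alpha_u(t+1)=F\big(\alpha_{p_1(u)}(t),\dots,\alpha_{p_d(u)}(t)\big). \tag{19}
$$

**Step 1: a contraction.** For a random variable $\beta$ in $[0,1]$, let $\varrho(\beta)=\operatorname{var}\beta/(\mathbf E\beta(1-\mathbf E\beta))\le1$, with $0/0=0$. We claim that for independent $\beta_k$,

$$
\varrho\big(F(\beta_1,\dots,\beta_d)\big)\le\vartheta\max_k\varrho(\beta_k). \tag{20}
$$

Let $r_k=\mathbf E\beta_k$ and $\mathbf r=(r_1,\dots,r_d)$. Let $b$ be a vector of independent bits with these means. Multilinearity gives

$$
\operatorname{var}F(\beta)=\sum_{B\ne\emptyset}(\partial_BF(\mathbf r))^2\prod_{k\in B}\varrho(\beta_k)\,r_k(1-r_k)\le\max_k\varrho(\beta_k)\operatorname{var}F(b).
$$

Also,

$$
\operatorname{var}F(b)=F(\mathbf r)(1-F(\mathbf r))-\mathbf E[F(b)(1-F(b))]\le\vartheta F(\mathbf r)(1-F(\mathbf r)).
$$

This proves Eq. (20).

Let $\hat\alpha_i$ be obtained by iterating the multilinear recursion $S$ times on $G$, starting from $y(-S)$. If the ancestors of $i$ up to depth $S$ form a tree, then $\hat\alpha_i=\mathbf E[y_i(0)\mid G,y(-S)]$. Apply Theorem 1(b) to this tree motif, with root $o$. Given $\Pi$, its leaves are independent and $\hat\alpha_o$ has mean $\alpha_o(0)$. Equation (20) gives

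$$
\mathbf E\big(\hat\alpha_o-\alpha_o(0)\big)^2\le\vartheta^S/4. \tag{21}
$$

**Step 2: resampling the state.** Given $G$ and $y(-S)$, draw independent bits $Z_i(0)$ with means $\hat\alpha_i$. Run the dynamics from $Z(0)$ up to time $T$.

Suppose the ancestors of a cell form a tree up to depth $S+T+1$. For the cells in its first $T+1$ levels, the true states at time $0$ depend on disjoint sets of updates after $-S$. They are therefore also conditionally independent, with means $\hat\alpha_i$. So the trains of the cell and its inputs on $[0,T]$ have the same conditional law under $Z$ as under $y$. By (G1) and (G2), the empirical laws of stars for the two processes differ by $o(1)$ in probability.

**Step 3: the inputs are independent.** Let $\nu^a$ be the empirical law of $(Z_i,Z_{p_1(i)},\dots,Z_{p_d(i)})$ on $[0,T]$ over $i\in V_a$. Denote its marginals by $\mu^a$ and $\nu_\partial^a$.

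If the graph were independent of $Z$, the input trains of different cells would be independent samples from $\mu^\partial$. Given $Z$, each value of $(\nu^E,\nu^I)$ would then have probability at most $\exp(-\sum_a|V_a|\,\mathrm{KL}(\nu^a\|\mu^a\otimes\mu^\partial))$. There are polynomially many values, so Eq. (10) gives

$$
\sum_a|V_a|\,\mathbf E\,\mathrm{KL}(\nu^a\|\mu^a\otimes\mu^\partial)\le I(G;Z)+o(N)\le H(Z)-H(Z\mid G,y(-S))+o(N).
$$

Write $h_2$ for binary entropy, and let

$$
\Sigma=\sum_i\sum_{t=0}^{T-1}\mathbf E\,h_2\big(F(Z_{p_1(i)}(t),\dots,Z_{p_d(i)}(t))\big).
$$

Counting configurations with given empirical laws, and using the chain rule, we have

$$
H(Z)\le\sum_a|V_a|\,\mathbf EH(\mu^a)+o(N),\qquad H(Z\mid G,y(-S))=\sum_i\mathbf E\,h_2(\hat\alpha_i)+\Sigma .
$$

On the other side,

$$
\mathrm{KL}(\nu^a\|\mu^a\otimes\mu^\partial)=\mathrm{KL}(\nu^a_\partial\|\mu^\partial)+H(\mu^a)-H_{\nu^a}(\text{output}\mid\text{inputs}).
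$$

Split the last entropy into the outputs at times $1,\dots,T$ and the output at time $0$. The first part is at most the cross-entropy with respect to the update rule. Weighted by $|V_a|$ and summed, these cross-entropies have mean $\Sigma$. The second part is at most $H_{\mu^a}(Z(0)\mid Z[1,T])$.

The terms $\Sigma$ and $H(\mu^a)$ cancel. Let $N\to\infty$ and use Step 2. In the limit state,

$$
\sum_a\pi_a\,\mathbf E\,\mathrm{KL}\big(\nu_\partial^a\|\mu^\partial\big)\big|_{[0,T]}\le\sum_a\pi_a\Big[H\big(Y_o(0)\mid Y_o[1,T],\mu\big)-\mathbf E\,h_2(\hat\alpha_o)\Big], \tag{22}
$$

where $o$ has type $a$.

As $T\to\infty$, the conditional entropy tends to the entropy rate of $Y_o$ given $\mu$. By Lemma 4(i), this rate is at most $H(Y_o(0)\mid\mathcal T(Y_o))=\mathbf Eh_2(\alpha_o(0))$. As $S\to\infty$, Eq. (21) gives $\mathbf Eh_2(\hat\alpha_o)\to\mathbf Eh_2(\alpha_o(0))$.

The left side of Eq. (22) is nonnegative and nondecreasing in $T$, so it vanishes. By stationarity, $\nu^a_\partial=\mu^\partial$ on the whole time axis.

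**Step 4: proof of (a).** Given $\mu$, the arguments of $F$ in Eq. (19) are now independent, and each is distributed as the operating point of a uniformly chosen cell of its type. Let $\varrho(t)$ be the larger of the two populations' values of $\varrho(\alpha_o(t))$, computed given $\mu$.

Equation (20) gives $\varrho(t+1)\le\vartheta\varrho(t)$ for all $t\in\mathbb Z$. Since $\varrho\le1$, we conclude that $\varrho\equiv0$. Thus $\alpha_o(t)$ equals the mean activity of its population. By Eq. (19), both populations have the same mean $r(t)$, and $r(t+1)=\phi(r(t))$. This and Eq. (21) hold in every limit state, which proves (a).

**Step 5: proof of (b).** The stationary orbit $r(t)$ must now equal $r$. Condition on $y(-S)$ and use the law of total covariance. By Eq. (8), the covariance of the conditional means is at most $C\vartheta^{S/2}+o(1)$, after maximizing over $j$ and averaging over $i$.

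Take a cell $i$ with a large tree neighborhood. The conditional covariance vanishes unless the path between $i$ and $j$ consists of branches of lengths $n+\tau$ and $n<S$ from a cell $o$. In that case, by multilinearity, it is the conditional variance of $y_o(-n)$ times one partial derivative of $F$ for each synapse on the path. Each derivative is evaluated at the conditional means of the other inputs.

Compare this with

$$
c_{ij}=r(1-r)\prod_{\text{path}}\kappa_k ,
$$

and set $c_{ij}=0$ for all other $j$. For $n\le n_0$, Eq. (8) and (G3) show that the differences, summed over $j$ and averaged over $i$, vanish as $N\to\infty$ and then $S\to\infty$. For $n>n_0$, both quantities are at most $(\max F-\min F)^{2n_0}$ in absolute value. Letting $n_0\to\infty$ last, we may replace $\mathbf C_{ij}(\tau)$ by $c_{ij}$ in Eq. (9).

Put $\gamma=\sum_k\kappa_k^2$. The first-order terms in Step 1 give $\gamma\le\vartheta$. On a tree, the terms of the series in Eq. (9) extend both branches backwards from $o$ along a common chain. Their sum is

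$$
c_0\prod_{\text{path}}\kappa_k\sum_{n\le n'<L}\gamma^{\,n'-n}=c_{ij}\big(1-\gamma^{(L-n)_+}\big).
$$

Since $|c_{ij}|\le\gamma^n/4$, this differs from $c_{ij}$ by at most $\vartheta^L/4$. ∎

## References

1. Trousdale J, Hu Y, Shea-Brown E, Josić K (2012) Impact of network structure and cellular response on spike time correlations. PLoS Comput Biol 8: e1002408.
2. Lindner B, Doiron B, Longtin A (2005) Theory of oscillatory firing induced by spatially correlated noise and delayed inhibitory feedback. Phys Rev E 72: 061919.
3. Pernice V, Staude B, Cardanobile S, Rotter S (2011) How structure determines correlations in neuronal networks. PLoS Comput Biol 7: e1002059.
4. Ocker GK, Josić K, Shea-Brown E, Buice MA (2017) Linking structure and activity in nonlinear spiking networks. PLoS Comput Biol 13: e1005583.
5. Shen X, Hu Y (2025) Covariance spectrum in nonlinear recurrent neural networks. arXiv:2508.05288.
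6. Clark DG (2026) Linear equivalence of nonlinear recurrent neural networks. arXiv:2604.23489.
7. Wakhloo AJ, Mizera S (2026) Connectivity from activity in spiking neural networks. arXiv:2611.21592.
8. Derrida B, Gardner E, Zippelius A (1987) An exactly solvable asymmetric neural network model. Europhys Lett 4: 167.
9. van Vreeswijk C, Sompolinsky H (1998) Chaotic balanced state in a model of cortical circuits. Neural Comput 10: 1321.
10. Brunel N (2000) Dynamics of sparsely connected networks of excitatory and inhibitory spiking neurons. J Comput Neurosci 8: 183.
11. Dummer B, Wieland S, Lindner B (2014) Self-consistent determination of the spike-train power spectrum in a neural network with sparse connectivity. Front Comput Neurosci 8: 104.
12. Hilhorst HJ, Nijmeijer M (1987) On the approach of the stationary state in Kauffman's random Boolean network. J Physique 48: 185.
13. Lacker D, Ramanan K, Wu R (2023) Local weak convergence for sparse networks of interacting processes. Ann Appl Probab 33: 843.
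14. Metz FL, Pérez Castillo I (2026) Dynamical cavity method for continuous-time complex systems on sparse random graphs. arXiv:2606.08689.
15. Chatterjee S, Durrett R (2011) Persistence of activity in threshold contact processes, an "annealed approximation" of random Boolean networks. Random Struct Algorithms 39: 228.
16. Derrida B, Pomeau Y (1986) Random networks of automata: a simple annealed approximation. Europhys Lett 1: 45.
17. Bowen L (2010) The ergodic theory of free group actions: entropy and the f-invariant. Groups Geom Dyn 4: 419.
18. Backhausz Á, Szegedy B (2018) On large-girth regular graphs and random processes on trees. Random Struct Algorithms 53: 389.
19. Rokhlin VA, Sinai YaG (1961) Construction and properties of invariant measurable partitions. Dokl Akad Nauk SSSR 141: 1038.
20. Hoeffding W (1948) A class of statistics with asymptotically normal distribution. Ann Math Statist 19: 293.
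21. Hairer M, Mattingly JC (2011) Yet another look at Harris' ergodic theorem for Markov chains. In: Seminar on Stochastic Analysis, Random Fields and Applications VI. Birkhäuser, p. 109.
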